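\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\def\R{{\mathbb R}}
\def\cM{{\mathcal M}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\pf{\emph{Proof. }}
\def\qed{$\blacksquare$}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\claim}[2]{\par\medskip\textbf{Claim #1.} \textsl{#2}\par\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Enlarging the Subspaces\\ in the Method of Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Deutsch, and Hundal \cite{bdh} found that an earlier proof of
arbitrarily slow convergence breaks down in passing from a pair of subspaces
to a larger pair. We ask whether a starting point that is slow for the smaller
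subspaces must nevertheless be slow for the larger ones. For $N$ subspaces of
a real or complex Hilbert space, we show that an enlargement which preserves
the limit can reduce the sum of the first $n$ squared errors by at most a
factor $C_N(\log n)^{2-4/N}$, and that this order is attained for every $N$.
The proof identifies that sum with a $K$-functional, up to the sharp factor
$(\log n)^{1-2/N}$ in each direction.
\end{abstract}

\section{Introduction}\label{S:intro}

Let $H$ be a real or complex Hilbert space and let $N\ge2$. By a
\textbf{system} we mean an $N$-tuple $\cM=(M_1,\dots,M_N)$ of closed subspaces
of $H$. We write $P_j$ for the orthogonal projection onto $M_j$, and put
\[
T:=P_N\cdots P_1,\qquad M:=M_1\cap\dots\cap M_N,\qquad
Y:=M_1^\perp+\dots+M_N^\perp .
\]
The \textbf{errors} of the method of alternating projections started at $x$,
and the \textbf{accumulated errors}, are
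\[
e_k(x):=\|T^kx-P_Mx\|,\qquad \cE_n(x):=\sum_{k=0}^{n-1}e_k(x)^2 .
\]
By the theorems of von Neumann \cite{vn} and Halperin \cite{hal}, $e_k(x)$
decreases to zero. The worst-case speed is governed by $Y$.

\begin{thm}\label{BDH}{\rm\textbf{(Bauschke, Deutsch, and Hundal \cite{bdh}
for $N=2$; \cite{dh,bgm} in general)}}
If $Y$ is closed, then $e_k(x)\to0$ linearly for every $x$. Otherwise, for
every positive sequence $\lambda_k\to0$ there is an $x$ with
$e_k(x)\ge\lambda_k$ for all $k$.
\end{thm}

The increments, by contrast, always decay at a definite rate.

\begin{thm}\label{BS}{\rm\textbf{(Badea and Seifert
\cite[Section 2 and Remark 4.2(b)]{bs})}}
There is a constant $C$ such that $\|T^k(I-T)\|\le C/(k+1)$ for all $k\ge0$.
\end{thm}

Here $C$ may be taken to depend only on $N$, since otherwise an orthogonal sum
of systems would violate the theorem. Borodin and Kopeck\'a \cite{bk} proved
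that the points of $M+Y$ converge at a polynomial rate, and they found the
best power for $N=2$. The general case is as follows.

\begin{thm}\label{RZ}{\rm\textbf{(Reich and Zalas \cite[Theorem 4.3]{rz})}}
If $x\in M+Y$, then $e_k(x)=O(k^{-1/2})$. If $Y$ is not closed, the exponent
$1/2$ cannot be increased.
\end{thm}

Our question comes from the history of Theorem \ref{BDH}. The case $N=2$ was
first stated by Bauschke, Borwein, and Lewis \cite{bbl}. Suppose for
simplicity that $M=\{0\}$. Their argument selects subspaces $E\subset M_1$ and
$F\subset M_2$ of a simple form. It then uses a decomposition of $M_1$ and
$M_2$ under which the two pairs would produce the same iterates on
$\overline{E+F}$. A counterexample in \cite[Section 4]{bdh} shows that this
decomposition is false, and \cite{bdh} proves the theorem by spectral theory
instead. So the iterates may change when $(E,F)$ is replaced by $(M_1,M_2)$.
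\emph{Does a slow point stay slow? By how much can larger subspaces speed up a
given starting point?} We have not found these questions in the literature.

\begin{defn}
A system $\cM'=(M_1',\dots,M_N')$ in $H$ is an \textbf{enlargement of $\cM$ at
$x$} if $M_j\subset M_j'$ for all $j$ and $P_{M'}x=P_Mx$.
\end{defn}

Primes will always refer to $\cM'$. The second condition says that the limit
is unchanged, and it holds for all $x$ if $M'=M$. We compare the two systems
through the quantity
\[
\Phi_n(x):=\inf\Big\{\,n\Big\|x-P_Mx-\sum_{j=1}^Nv_j\Big\|^2
+\sum_{j=1}^N\|v_j\|^2 \;\Big|\; v_j\in M_j^\perp\Big\},
\]
which is a rescaled square of Peetre's $K$-functional for the pair $(H,Y)$.
An enlargement at $x$ shrinks the spaces $M_j^\perp$, so
\begin{equation}\label{mono}
\Phi_n(x)\le\Phi_n'(x).
\end{equation}

\begin{thm}\label{main} {\rm (comparison)}
There is a constant $C$, depending only on $N$, such that the following hold
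for every system, every $x\in H$, and every $n\ge2$.
\begin{enumerate}
\item[{\rm(1)}] $C^{-1}(\log n)^{-(1-2/N)}\,\Phi_n(x)\le\cE_n(x)
\le C(\log n)^{1-2/N}\,\Phi_n(x)$.
\item[{\rm(2)}] $\cE_n(x)\le C(\log n)^{2-4/N}\,\cE_n'(x)$ for every
enlargement at $x$.
\end{enumerate}
\end{thm}

Thus two subspaces can gain only a constant factor. For three or more, a
single example shows that all three logarithmic factors have the right order.
We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for
large $n$.

\begin{thm}\label{sharp} {\rm (sharpness)}
For each $N\ge3$ there exist systems $\cM$ and $\cM'$ in a separable Hilbert
space, with $M_j\subset M_j'$ and $M=M'=\{0\}$, and a point $x$ such that
\[
\cE_n(x)\asymp(\log n)^{2-2/N},\quad
\Phi_n(x)\asymp\Phi_n'(x)\asymp\log n,\quad
\cE_n'(x)\asymp(\log n)^{2/N}.
\]
\end{thm}

The proofs also determine which points can be made fast.

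\begin{cor}\label{dich} {\rm (dichotomy)}
Each $x\in H$ falls under exactly one of the following cases.
\begin{enumerate}
\item[{\rm(1)}] $x\in M+Y$. Then $e_k'(x)\to0$ linearly for some enlargement
at $x$.
\item[{\rm(2)}] $x\notin M+Y$. Then for every enlargement at $x$ and every
$\beta>1-2/N$,
\[
\sum_{k\ge2}(\log k)^\beta\,e_k'(x)^2=\infty .
\]
\end{enumerate}
For $N=2$, statement {\rm(2)} also holds with $\beta=0$. For $N\ge3$, it is
false in general for every $\beta<1-2/N$.
\end{cor}

We do not decide the endpoint $\beta=1-2/N$ when $N\ge3$. The first case,
together with Theorem \ref{RZ}, shows that $e_n(x)$ cannot be bounded by a
multiple of $e_n'(x)$. Sufficiently slow rates do pass from one system to the
other.

\begin{cor}\label{rates}
Let $\cM'$ be an enlargement of $\cM$ at $x$.
\begin{enumerate}
\item[{\rm(1)}] $e_n(x)\le e_m'(x)+C\sqrt{m/n}\,\|x\|$ for all $m,n\ge1$,
where $C$ depends only on $N$.
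\item[{\rm(2)}] If $0<\alpha<1/2$ and $e_k'(x)=O(k^{-\alpha})$, then
$e_k(x)=O(k^{-\alpha})$. For $N\ge3$ this is false in general when
$\alpha=1/2$.
\end{enumerate}
\end{cor}

\noindent\textbf{Remark}
The closest earlier result is Theorem \ref{RZ}, which gives
$\cE_n(x)=O(\log n)$ for $x\in M+Y$. Since $\Phi_n(x)$ is bounded for such
$x$, Theorem \ref{main} improves this to $O((\log n)^{1-2/N})$. We shall see
that this order is optimal. The unboundedness for $N\ge3$ is akin to
McIntosh's counterexample \cite{mc} to Kato's square root problem, and our
example borrows his idea of combining exponential weights with a Hilbert
transform.

Section \ref{S:tool} contains the analytic tool. Theorems \ref{main} and
\ref{sharp} are proved in Sections \ref{S:main} and \ref{S:sharp}. In Section
\ref{S:cor} we prove the corollaries and return to the argument of \cite{bbl}.

\section{The three lines theorem and a square function}\label{S:tool}

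Let $b>1$, and let $\mu$ be the harmonic measure of the strip
$\Omega=\{0<\im z<b\}$ at the point $i$. Integrating the harmonic polynomials
$\im z$ and $\re z^2$ gives
\begin{equation}\label{moments}
\mu\{\im z=b\}=1/b,\qquad \int(\re z)^2\,d\mu=b-1 .
\end{equation}
Also, $\int h\,d\mu\le h(i)$ whenever $h$ is nonnegative and harmonic near
$\overline\Omega$. We need the following form of the three lines theorem.

\begin{thm}\label{H}{\rm\textbf{(Hirschman \cite{hir})}}
Let $\varphi$ be holomorphic near $\overline\Omega$, with values in a Hilbert
space, and suppose that $\log\|\varphi(z)\|\le C(1+|z|)$ on $\overline\Omega$.
Then $\log\|\varphi(i)\|\le\int\log\|\varphi\|\,d\mu$.
\end{thm}

(The vector case follows from the scalar case by pairing with $\varphi(i)$.)

In the rest of this section $J:K\to H$ is a bounded operator between complex
Hilbert spaces, $G:=J^*J$, and $\re B:=(B+B^*)/2$.

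\begin{lem}\label{res}
Let $B$ be bounded on $K$ with $\re B\ge\delta I$, where $\delta>0$, and put
$R_t:=(B+tG)^{-1}$. Then for $t>0$ and $w\in K$,
\begin{gather}
t\|JR_tw\|^2\le\re\la R_tw,w\ra,\label{major}\\
\|R_t\|\le1/\delta,\qquad \|JR_t\|\le(\delta t)^{-1/2},\qquad
\|JR_tJ^*\|\le1/t.\label{bounds}
\end{gather}
If $B$ is self-adjoint, then $\int_0^\infty\|JR_tw\|^2dt\le\|w\|^2/\delta$.
\end{lem}

\pf The inverse exists since $\re(B+tG)\ge\delta I$. For $v=R_tw$ we have
$\delta\|v\|^2+t\|Jv\|^2\le\re\la w,v\ra$. This gives \eqref{major} and the
first two bounds in \eqref{bounds}. Taking $w=J^*y$ gives the third. If $B$ is
self-adjoint, then $\frac{d}{dt}\la R_tw,w\ra=-\|JR_tw\|^2$, and we
integrate. \qed

\medskip
For nonself-adjoint $B$ the lemma bounds $\int_1^n\|JR_tw\|^2dt$ only by a
multiple of $\log n$. We interpolate between the two cases along an analytic
family, in the manner of Stein \cite{st}. The constant $\delta$ degenerates at
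the edge of that family. This causes no loss because the right side of
\eqref{major} is harmonic in the parameter.

\begin{thm}\label{sq}
Let $0\le\omega<\pi/2$ and $B=\frac12(I+iS)$, where $S$ is self-adjoint and
$\|S\|\le\tan\omega$. Then, with an absolute constant $C$,
\[
\int_1^n\|J(B+tG)^{-1}w\|^2\,dt\le C(\log n)^{2\omega/\pi}\|w\|^2
\qquad(w\in K,\ n\ge2).
\]
\end{thm}

\pf By Lemma \ref{res} we may assume $\omega>0$. Let $\|w\|=1$, put
$\Theta:=\arctan S$, so that $\|\Theta\|\le\omega$, and define
\[
B(z):=(2\cos\Theta)^{-1}e^{z\Theta}\qquad(|\im z|<\pi/(2\omega)).
\]
Then $B(i)=B$, the operator $B(z)$ is self-adjoint for real $z$, and by the
spectral theorem
\begin{equation}\label{coerc}
\re B(z)\ge\tfrac12e^{-\omega|\re z|}\cos(\omega\im z)\,I .
\end{equation}
Let $\varphi(z)\in L_2([1,n];H)$ be the function
$t\mapsto J(B(z)+tG)^{-1}w$, and let
\[
h(z):=\int_1^n\re\la(B(z)+tG)^{-1}w,w\ra\,\frac{dt}t .
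\]
Then $\varphi$ is holomorphic and $h$ is positive and harmonic. Lemma
\ref{res} gives
\[
\|\varphi\|^2\le h,\qquad h(i)\le2\log n,\qquad
\|\varphi(s)\|^2\le2e^{\omega|s|}\quad(s\in\R).
\]

Fix $b$ with $1<b<\pi/(2\omega)$. By \eqref{bounds} and \eqref{coerc},
$\varphi$ satisfies the growth condition of Theorem \ref{H}. On the lower edge
of the strip, \eqref{moments} yields
\[
\int_{\R}\log\|\varphi\|^2d\mu\le\log2+\omega\sqrt{b-1}\le\log2+\pi/2 .
\]
On the upper edge $b\mu$ is a probability measure, so Jensen's inequality
yields
\[
\int_{\R+ib}\log\|\varphi\|^2d\mu
\le\frac1b\log\Big(b\int_{\R+ib}h\,d\mu\Big)\le\frac1b\log\big(b\,h(i)\big).
\]
Hence $\|\varphi(i)\|^2\le2e^{\pi/2}(2b)^{1/b}(\log n)^{1/b}$. Since
$(2b)^{1/b}\le3$, it remains to let $b$ increase to $\pi/(2\omega)$. \qed

\section{Proof of Theorem \ref{main}}\label{S:main}

From now on $\gamma:=1-2/N$. In this section and the next, $C$ and $c$ denote
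positive constants that depend only on $N$. Statement (2) of the theorem
follows from statement (1) and \eqref{mono}, so we prove (1). Replacing $x$ by
$x-P_Mx$, we assume that $P_Mx=0$. We also assume that $H$ is complex. The
real case of Claims 4--6 below follows by complexifying and taking real parts.

Let $K:=M_1^\perp\oplus\dots\oplus M_N^\perp\subset H^N$, and define
$J:K\to H$ by $Jv:=\sum_jv_j$. The range of $J$ is $Y\subset M^\perp$, and
$J^*y=(Q_jy)_j$, where $Q_j:=I-P_j$. For a scalar $N\times N$ matrix $m$,
define an operator $[m]$ on $K$ by
\[
([m]v)_j:=Q_j\sum_lm_{jl}v_l .
\]
This is the compression of $m\otimes I$ to $K$. Hence $[m]^*=[m^*]$ and
$\|[m]\|\le\|m\|$. The matrix of all ones gives $G=J^*J$. Let $B$ be the
operator given by the matrix with entries $1$ for $l\le j$ and $0$ for $l>j$.

The first claim is the familiar correspondence between successive projections
and the Gauss--Seidel method (compare \cite{be}).

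\claim{1}{$\re B\ge\frac12I$, $\|B\|\le N$, and $I-T=JB^{-1}J^*$.}

The norm bound is clear, and $B+B^*=I+G\ge I$. Given $y\in H$, put
$v_j:=Q_jP_{j-1}\cdots P_1y$. Then $P_j\cdots P_1y=y-v_1-\dots-v_j$. Applying
$Q_j$ gives $Bv=J^*y$, and taking $j=N$ gives $y-Ty=Jv$. This proves Claim 1.

The exponent $\gamma$ enters through the next claim. Let
$Lv:=\sum_l(l/N)v_l$, so that $\|L\|\le\sqrt N$ and $\|J\|\le\sqrt N$.

\claim{2}{There is a self-adjoint $S$ with $\|S\|\le\cot(\pi/N)$ such that
\[
B=B_0+J^*(\tfrac12J-L)+L^*J,\qquad\text{where }B_0:=\tfrac12(I+iS).
\]}

Put $s_{jl}:=\operatorname{sgn}(j-l)-2(j-l)/N$. The matrix defining $B$ has
entries
\[
\tfrac12(\delta_{jl}+s_{jl})+\tfrac12+(j-l)/N ,
\]
which gives the formula with $S:=-i[s]$. The matrix $s$ is real,
skew-symmetric and circulant. (It is twice the skew operator attached to the
cyclic shift in \cite[Section 3]{abrw}.) Its eigenvalues are $0$ and
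\[
\sum_{d=1}^{N-1}\Big(1-\frac{2d}N\Big)\zeta^d=\frac{1+\zeta}{1-\zeta}
=i\cot\frac{\pi k}N\qquad(\zeta=e^{2\pi ik/N},\ 1\le k<N).
\]
So $\|s\|=\cot(\pi/N)$, which proves Claim 2.

Put $R_t:=(B+tG)^{-1}$ and $R_t^0:=(B_0+tG)^{-1}$.

\claim{3}{$\int_1^n\|JR_tw\|^2dt\le C(\log n)^\gamma\|w\|^2$ for $w\in K$ and
$n\ge2$.}

For $R_t^0$ this is Theorem \ref{sq} with $\omega=\pi/2-\pi/N$, since
$2\omega/\pi=\gamma$. By Claim 2 and the resolvent identity,
\[
JR_t^0-JR_t=(JR_tJ^*)(\tfrac12J-L)R_t^0+(JR_t)L^*(JR_t^0).
\]
By \eqref{bounds} this operator has norm at most $C/t$, which is square
integrable on $[1,\infty)$. This proves Claim 3.

\claim{4}{For $v\in K$, $k\ge1$, and $n\ge2$,
\[
\|T^kJv\|\le Ck^{-1/2}\|v\|\qquad\text{and}\qquad
\cE_n(Jv)\le C(\log n)^\gamma\|v\|^2 .
\]}

By Claim 1, $(I+t(I-T))J=JB^{-1}(B+tG)$. Hence $Jv=(I+t(I-T))JR_tBv$, and
Theorem \ref{BS} gives
\[
\|T^kJv\|\le C\|JR_tBv\|\qquad(k\le t\le k+1).
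\]
The first estimate, which is that of Theorem \ref{RZ}, now follows from
\eqref{bounds}. For the second, square, integrate over $[k,k+1]$, sum over
$1\le k<n$, and use Claim 3. The term $k=0$ is at most $N\|v\|^2$.

\claim{5}{$\cE_n(x)\le C(\log n)^\gamma\Phi_n(x)$ for $n\ge2$.}

Indeed, $\cE_n(x)\le2n\|x-Jv\|^2+2\cE_n(Jv)$ for every $v\in K$. Apply Claim 4
and take the infimum.

\claim{6}{For each $n\ge2$ there is a $v\in K$ with
\[
x-T^{2n}x=Jv\qquad\text{and}\qquad\|v\|^2\le C(\log n)^\gamma\cE_n(x).
\]}

By Claim 1 the identity holds with
\[
v:=B^{-1}J^*\sum_{k=0}^{n-1}T^k(I+T)T^kx .
\]
Now $T^*$ is the product belonging to the reversed system, to which Claim 4
also applies. So for $w\in K$,
\[
|\la Bv,w\ra|\le2\sum_{k=0}^{n-1}\|T^kx\|\,\|T^{*k}Jw\|
\le C\,\cE_n(x)^{1/2}(\log n)^{\gamma/2}\|w\| .
\]
Since $\|B^{-1}\|\le2$, Claim 6 follows.

Finally, $n\|T^{2n}x\|^2\le\cE_n(x)$ because the errors decrease. Thus Claim 6
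gives $\Phi_n(x)\le C(\log n)^\gamma\cE_n(x)$. Together with Claim 5, this
proves Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{sharp}}\label{S:sharp}

We work over the reals, and a complex example is obtained by complexifying.
Fix $N\ge3$ and put $a:=\gamma/2=1/2-1/N$, so that $0<a<1/2$. Let
$X:=L_2(0,\infty)$ and $Z:=L_2(\R)$.

Let $\cH$ be the Hilbert transform on $Z$. We choose its sign so that
$\cH(\im\psi)=-\re\psi$ for $\psi$ in the Hardy space $H^2$ of the upper
half-plane. Since $\cH^*=-\cH$ and $\cH^2=-I$, the operator
\[
U:=\cos(2\pi/N)\,I+\sin(2\pi/N)\,\cH
\]
is orthogonal and $U^N=I$. Put
\begin{equation}\label{A}
A:=I-U^{-1}=2\sin(\pi/N)\big(\cos(\pi a)\,I+\sin(\pi a)\,\cH\big).
\end{equation}
Then $\|A\|\le2$ and $\la Az,z\ra=\kappa\|z\|^2$, where
$\kappa:=1-\cos(2\pi/N)>0$.

Define $D:X\to Z$ and $\Gamma:Z\to Z$ by
\[
(Dy)(s):=e^{-s}y(s),\qquad(\Gamma z)(s):=\int_s^\infty z(r)\,\frac{dr}r
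\qquad(s>0),
\]
both being zero for $s<0$. For $s>0$ we have
$(\Gamma^*z)(s)=\frac1s\int_0^sz$, and $\|\Gamma\|\le2$ by Hardy's inequality.
Let $\Delta:=\eta\Gamma D$, where $\eta\in(0,1]$ will be fixed in Claim 10.
Until then no constant depends on $\eta$. Note that $\Delta$ is injective.

\begin{defn}
Let $H:=X\oplus Z\oplus Z$ and $V_jy:=(y,\,U^j\Delta y,\,U^{-j}Dy)$. Set
$M_j:=V_jX$ for $1\le j\le N$, and
\[
M_j':=\{(y,U^j\Delta y,z)\mid y\in X,\ z\in Z\}\quad(j<N),\qquad M_N':=M_N .
\]
\end{defn}

These subspaces are graphs of bounded operators, hence closed, and
$M_j\subset M_j'$.

\claim{7}{$M=M'=\{0\}$.}

If $(y,z_1,z_2)\in M'$, then $U\Delta y=z_1=U^2\Delta y$. So $A\Delta y=0$ and
$y=0$. As the vector lies in $M_N$, it equals $V_N0=0$.

We next construct test functions from the classical formula for the Hilbert
transform of a Jacobi weight. For $\sigma>0$ let
\[
p_\sigma(s):=\frac{(\sigma/s-1)^a}{2\sin(\pi/N)}\quad(0<s<\sigma),\qquad
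r_\sigma(s):=(1-\sigma/s)^a\quad(s\notin[0,\sigma]),
\]
each being zero elsewhere. Then $p_\sigma(s)=p_1(s/\sigma)$, and
$p_\sigma\in Z$ since $a<1/2$.

\claim{8}{$Ap_\sigma=1-r_\sigma$.}

On the upper half-plane, $\psi(z):=(1-\sigma/z)^a-1$ (principal branch) is
holomorphic and bounded by a multiple of $\min\{|z|^{-a},|z|^{-1}\}$. So
$\psi\in H^2$. Its boundary function is
$2\sin(\pi/N)e^{i\pi a}p_\sigma+r_\sigma-1$. By \eqref{A}, the claim is the
identity $\re\psi+\cH(\im\psi)=0$.

For $\tau\ge1$ put $q:=p_{\tau+1}-p_\tau$, and define $h\in X$ by
$h(s):=e^sq(s)$, so that $Dh=q$. Define $f\in X$ by $f(s):=e^{-s}$, and let
$c_0:=\int p_1>0$. We shall use twice that
\begin{equation}\label{r}
0\le r_\sigma(s)\le\big((s-\tau)_+/\tau\big)^a\qquad(s>0,\ \sigma\ge\tau).
\end{equation}

\claim{9}{For every $\tau\ge1$:
\begin{enumerate}
\item[{\rm(1)}] $\la f,h\ra=c_0$ and $\|h\|\le Ce^\tau\tau^{-a}$;
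\item[{\rm(2)}] $\|D^*Aq\|\le Ce^{-\tau}\tau^{-a}$;
\item[{\rm(3)}] $\|\Gamma q\|\le C\tau^{-1/2}$;
\item[{\rm(4)}] $\|f-\delta^{-1}D^*\Gamma^*A\Gamma q\|
\le Ce^{-\tau}\tau^{-1-a}$, where $\delta:=\log(1+1/\tau)$.
\end{enumerate}}

Since $\int p_\sigma=\sigma c_0$, we have $\la f,h\ra=\int q=c_0$. For
$\sigma\ge1$, splitting the integral at $\sigma/2$ gives
\begin{equation}\label{p}
\int_0^\sigma e^{2s}p_\sigma^2\,ds\le e^\sigma\sigma\|p_1\|^2
+Ce^{2\sigma}\sigma^{-2a}\int_0^\infty e^{-2r}r^{2a}dr
\le Ce^{2\sigma}\sigma^{-2a}.
\end{equation}
This proves (1). By Claim 8, $Aq=r_\tau-r_{\tau+1}$, so (2) follows from
\eqref{r}. Next, a change of variables shows that for $s>0$,
\[
(\Gamma q)(s)=\int_{s/(\tau+1)}^{s/\tau}p_1(r)\,\frac{dr}r
=\int_\tau^{\tau+1}p_\sigma(s)\,\frac{d\sigma}\sigma .
\]
As $\|p_\sigma\|=\sqrt\sigma\,\|p_1\|$, this gives (3). It also gives
$A\Gamma q=\delta-\int_\tau^{\tau+1}r_\sigma\,d\sigma/\sigma$. Averaging over
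$(0,s)$ and using \eqref{r}, we obtain
\[
0\le1-\delta^{-1}(\Gamma^*A\Gamma q)(s)\le\big((s-\tau)_+/\tau\big)^{1+a}
\qquad(s>0).
\]
Multiplying by $e^{-s}$ and taking norms proves (4).

Let $x_0:=(f,0,0)$. We show that $x_0$ is slow for the smaller system.

\claim{10}{If $\eta$ is small enough, depending only on $N$, then
$\cE_n(x_0)\ge c(\log n)^{1+\gamma}$ for all $n\ge8$.}

For $m\ge1$ let $x_m=V_my_m$ be the projection of $x_{m-1}$ onto $V_mX$. Since
$V_{m+N}=V_m$, we have $x_{kN}=T^kx_0$. Put
\[
W:=I+\Delta^*\Delta+D^*D,\qquad\Lambda:=\Delta^*A\Delta+D^*A^*D .
\]
Then $I\le W\le6I$, $V_m^*V_m=W$, and $V_{m+1}^*V_m=W-\Lambda$. The normal
equations $V_m^*x_m=V_m^*x_{m-1}$ therefore read
\[
Wy_1=f,\qquad Wy_{m+1}=(W-\Lambda)y_m .
\]
Fix $n\ge8$, and let $\rho:=n/(n+1)$, $\tau:=\frac12\log n\ge1$, and
$u:=\sum_{m\ge1}\rho^my_m$. Summing the recursion gives
\begin{equation}\label{u}
n^{-1}Wu+\Lambda u=f .
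\end{equation}

First pair \eqref{u} with $u$, and split the integral $\la f,u\ra$ at $\tau$:
\[
n^{-1}\|u\|^2+\kappa\|Du\|^2\le\la f,u\ra\le\sqrt\tau\,\|Du\|+n^{-1/2}\|u\| .
\]
Hence $\kappa\|Du\|^2\le\sqrt\tau\|Du\|+1/4$, and so $\|Du\|\le C\sqrt\tau$.
Next pair \eqref{u} with $h$. By parts (1)--(3) of Claim 9,
\begin{align*}
c_0&=n^{-1}\la Wu,h\ra+\la u,D^*Aq\ra+\eta^2\la A\Gamma Du,\Gamma q\ra\\
&\le Cn^{-1/2}\tau^{-a}\|u\|+C_1\eta^2,
\end{align*}
where $C_1$ depends only on $N$. We now fix $\eta$ with $C_1\eta^2\le c_0/2$.
Then $\|u\|\ge c\sqrt n\,(\log n)^a$.

On the other hand, $\|y_m\|\le\|x_m\|\le e_{\lfloor m/N\rfloor}(x_0)$, the
errors decrease, and $\rho^n\le1/2$. Thus
\[
\|u\|\le N\sum_{k\ge0}\rho^ke_k(x_0)\le2N\sum_{k<n}e_k(x_0).
\]
These bounds hold for every $n\ge8$, so the discrete Hardy inequality gives
\[
4\,\cE_n(x_0)\ge\sum_{m=8}^n\Big(\frac1m\sum_{k<m}e_k(x_0)\Big)^2
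\ge c\sum_{m=8}^n\frac{(\log m)^\gamma}m .
\]
This proves Claim 10.

\begin{defn}\label{point}
Define $\Pi:X\to H$ by $\Pi y:=\sum_{j=1}^NP_N'\cdots P_j'(y,0,0)$, and set
$x:=\Pi f$.
\end{defn}

\claim{11}{$\cE_n(x)\ge c(\log n)^{1+\gamma}$ for all large $n$.}

Each $P_j'$ moves a vector by an element of $Y'\subset Y$. Hence
$x-Nx_0\in Y$, and $\cE_n(x-Nx_0)=O((\log n)^\gamma)$ by Claim 4. Since
$\cE_n^{1/2}$ is a seminorm, the claim follows from Claim 10.

\claim{12}{$e_k'(x)\le C\|g\|/k+N\|f-\Delta^*A\Delta g\|$ for all $g\in X$ and
$k\ge1$.}

Put $g_j:=(g,U^j\Delta g,Dg)$. Then $g_j\in M_j'$ for $1\le j\le N$, and
$g_0=g_N$. For all $y\in X$ and $z\in Z$,
\[
\la g_j-g_{j-1},(y,U^j\Delta y,z)\ra=\la\Delta^*A\Delta g,y\ra .
\]
Therefore $g_j-P_j'g_{j-1}=P_j'(\Delta^*A\Delta g,0,0)$. Apply
$P_N'\cdots P_{j+1}'$ and sum over $j$. The left side telescopes, and we get
$(I-T')g_0=\Pi\Delta^*A\Delta g$. Thus
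\[
x=(I-T')g_0+\Pi(f-\Delta^*A\Delta g).
\]
Claim 12 now follows from Theorem \ref{BS} and $\|\Pi\|\le N$.

\claim{13}{$e_k'(x)\le Ck^{-1/2}(\log k)^{-\gamma/2}$ for $k\ge8$.}

Define $\tau\ge1$ by $\tau e^\tau=\sqrt k$, so that $\tau\ge\frac14\log k$.
Take $g:=h/(\eta^2\delta)$ in Claim 12. Then
$\Delta^*A\Delta g=\delta^{-1}D^*\Gamma^*A\Gamma q$ and
$\delta^{-1}\le2\tau$. Parts (1) and (4) of Claim 9 give
\[
e_k'(x)\le C\big(e^\tau\tau^{1-a}/k+e^{-\tau}\tau^{-1-a}\big)
=2Ck^{-1/2}\tau^{-a},
\]
which proves Claim 13.

Since $\gamma<1$, Claim 13 implies $\cE_n'(x)\le C(\log n)^{1-\gamma}$.
Combining this with Claim 11, Theorem \ref{main}(1), and \eqref{mono}, we find
for large $n$ that
\begin{align*}
c(\log n)^{1+\gamma}\le\cE_n(x)&\le C(\log n)^\gamma\Phi_n(x)
\le C(\log n)^\gamma\Phi_n'(x)\\
&\le C(\log n)^{2\gamma}\cE_n'(x)\le C(\log n)^{1+\gamma}.
\end{align*}
All terms of this chain thus have the same order. As $1+\gamma=2-2/N$ and
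$1-\gamma=2/N$, Theorem \ref{sharp} is proved. \qed

\section{The corollaries and the argument of \cite{bbl}}\label{S:cor}

In both proofs we replace $x$ by $x-P_Mx$, so that $P_Mx=0$.

\medskip
\textbf{Proof of Corollary \ref{dich}.}
Suppose that $x=\sum_jv_j$ with $v_j\in M_j^\perp$. Then
$M_j':=\{v_j\}^\perp$ defines an enlargement at $x$. The space $Y'$ is
finite-dimensional, so Theorem \ref{BDH} gives linear convergence.

Suppose next that the series in (2) converges for some enlargement and some
$\beta>\gamma$. Let $n_j:=2^{2^j}$ for $j\ge1$. Apply Claim 6 to $\cM'$ and
the point $T'^{\,n_j}x$, with $2n=n_{j+1}-n_j$. This gives
$T'^{\,n_j}x-T'^{\,n_{j+1}}x=J'v^{(j)}$, where
\[
\|v^{(j)}\|^2\le C2^{j\gamma}\sum_{k\ge n_j}e_k'(x)^2
=O\big(2^{-j(\beta-\gamma)}\big).
\]
So $\sum_jv^{(j)}$ converges and $T'^{\,4}x\in Y'$. Hence $x\in Y'\subset Y$.
If $N=2$ and $\beta=0$, the vectors $v$ of Claim 6 are bounded as
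$n\to\infty$, and a weak cluster point satisfies $x=J'v$.

Finally, let $N\ge3$ and $\beta<\gamma$. We may assume $\beta\ge0$. Take
$\cM'$ and $x$ from Section \ref{S:sharp}, and consider the Banach space of
all $y\in H$ with
\[
\|y\|_\beta^2:=\sum_{k\ge0}(\log(k+2))^\beta e_k'(y)^2<\infty .
\]
A system is an enlargement of itself, so it suffices to show that this space
is not contained in $Y'$. If it were, the continuous seminorms
$(\Phi_n')^{1/2}$ would be pointwise bounded on it. The uniform boundedness
principle would then give $\Phi_n'(y)=O(\|y\|_\beta^2)$, uniformly in $n$ and
$y$.

Let $z_n:=x-T'^{\,n}x$. We have $e_k'(z_n)\le2e_k'(x)$ for $k\le n$, while
Theorem \ref{BS} gives $e_k'(z_n)\le C(n/k)\,e'_{\lfloor k/2\rfloor}(x)$ for
$k>n$. By Claim 13,
\[
\|z_n\|_\beta^2=O\big((\log n)^{1-\gamma+\beta}\big)=o(\log n).
\]
But $\Phi_n'(T'^{\,n}x)\le n\,e_n'(x)^2=O(1)$, so
$\Phi_n'(z_n)\asymp\log n$ by Theorem \ref{sharp}. This is a
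contradiction. \qed

\medskip
\textbf{Proof of Corollary \ref{rates}.}
As in \cite[proof of Theorem 4]{bk}, the displacements in one sweep of $\cM'$
form a vector $v^{(k)}\in K'\subset K$ with
\[
T'^{\,k}x-T'^{\,k+1}x=Jv^{(k)},\qquad
\|v^{(k)}\|^2=e_k'(x)^2-e_{k+1}'(x)^2 .
\]
By the Cauchy--Schwarz inequality and Claim 4, for $0\le l<m$,
\[
\|T^n(T'^{\,l}x-T'^{\,m}x)\|\le C\sqrt{(m-l)/n}\;e_l'(x).
\]
Taking $l=0$ proves (1). If $2^p\le n<2^{p+1}$, summing over dyadic blocks
gives
\[
e_n(x)\le e'_{2^p}(x)
+Cn^{-1/2}\Big(\|x\|+\sum_{j=0}^{p-1}2^{j/2}e'_{2^j}(x)\Big),
\]
which proves (2) for $\alpha<1/2$. For the point of Definition \ref{point} we
have $e_k'(x)=o(k^{-1/2})$, whereas $\cE_n(x)/\log n\to\infty$. So (2) fails
for $\alpha=1/2$. \qed

\medskip
\textbf{Starting points in $Y$.}
For the system $\cM$ of Section \ref{S:sharp}, put
$\theta_n:=\sup_{\|v\|\le1}\cE_n(Jv)\ge1$. The proof of Claim 5 gives
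$\cE_n\le2\theta_n\Phi_n$, so $\theta_n\asymp(\log n)^\gamma$ by Theorem
\ref{sharp} and Claim 4. By uniform boundedness, for every positive sequence
$\varepsilon_n\to0$ some $y\in Y$ has
$\cE_n(y)\ne O(\varepsilon_n(\log n)^\gamma)$. This is the optimality
announced in Section \ref{S:intro}. In particular, consider the equivalence
\[
x\in M+Y\iff\sum_ke_k(x)^2<\infty .
\]
It holds for two subspaces, by Theorem \ref{main} and Corollary \ref{dich}.
For every $N\ge3$, each of the two implications can fail.

\medskip
\textbf{Changing the order.}
Since $\Phi_n$ does not depend on the order of the subspaces, Theorem
\ref{main}(2) remains true if $\cM'$ is also permuted. The factor
$(\log n)^{2-4/N}$ is already attained by reversal alone.

To see this, take $\eta=0$ in Section \ref{S:sharp} and let
$M_j':=M_{N+1-j}$. We still have $M=\{0\}$, because $AD$ is injective. Claims
10 and 11 are unchanged. Claim 12 holds with $D$ in place of $\Delta$, on
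using $g_j:=(g,0,U^{j-1}Dg)$. Now choose $g(s):=e^sp_\tau(s)$ with
$e^\tau=\sqrt k$. Then $f-D^*ADg=fr_\tau$ by Claim 8, and Claim 13 follows
from \eqref{r} and \eqref{p}.

\medskip
\textbf{The argument of \cite{bbl}.}
Let $E\subset M_1$ and $F\subset M_2$ be closed subspaces, with
$M_1\cap M_2=\{0\}$. Given $1>\lambda_1\ge\lambda_2\ge\dots>0$ with
$\lambda_m\to0$, choose $n_1<n_2<\cdots$ such that
$3C\sqrt{m/n_m}\le\lambda_m$, where $C$ is the constant of Corollary
\ref{rates}(1). That corollary shows that, for $\|x\|\le3$ and every $m$,
\[
\|(P_FP_E)^{n_m}x\|\ge2\lambda_m\quad\Longrightarrow\quad
\|(P_{M_2}P_{M_1})^mx\|\ge\lambda_m .
\]
If $E+F$ is not closed, some $x$ with $\|x\|\le3$ satisfies the left side for
all $m$. Indeed, the slow point of \cite[Section 3]{bdh} has norm at most
$\pi/\sqrt6$, and it may be doubled. So the strategy of finding a slow point
inside a smaller pair is sound after a change of time scale, and it does not
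need the decomposition refuted in \cite{bdh}.

\end{document}
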